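\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\size}{size}

\begin{document}

\title{Likely Functions of ReLU Networks Are Computed by Narrow Networks of the Same Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which target functions are approximated by a large volume of the parameters of a ReLU network. Suppose that a network with $L$ layers, width at most $n$ and Gaussian parameters is close to a target with probability $e^{-K}$. We prove that a network with the same $L$ layers and width $\mathrm{poly}(K,L,\log n,1/\delta)$ is then close to the target on all but a $\delta$ fraction of the inputs. The degree of the polynomial is an absolute constant. The bound does not depend on the accuracy, the input distribution or the variances of the parameters. It extends to every parameter distribution within divergence $K$ of the Gaussian one, such as a posterior. We derive two consequences. The first is an Occam's razor in terms of circuit size: a Boolean function of probability $e^{-K}$ has a circuit of size polynomial in $K$, $L$, $\log n$ and the input length. The second is the advantage of deepening in volume. For the sine and Weierstrass functions, deep networks of constant width reach error $\epsilon$ with probability $\exp(-O(\log^4(1/\epsilon)))$. At a fixed depth $L$ the probability is at most $\exp(-\epsilon^{-\Omega(1/L)})$, even with $\exp(\epsilon^{-\Omega(1/L)})$ units.
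\end{abstract}

\section{Introduction}
Deep neural networks predict well, and much theoretical work has tried to explain why adding layers helps more than adding units. An architecture can suit a target function in two different senses.
\begin{enumerate}
\item Some value of the parameters approximates the target.
\item A large volume of the parameters approximates the target.
\end{enumerate}
Esaki, Nakahara and Matsushima \cite{Esaki} proposed to measure expressivity in the second sense, by the \emph{ratio of the desired parameters}. In their simulations with Gaussian parameters, a deep narrow network had a larger ratio than a shallow wide one for the sine and Weierstrass functions. Their theorem concerns linear regions, and it gives no bound on the ratio.

The first sense has been studied extensively. Many targets need far fewer units when more layers are allowed, e.g., \cite{Telgarsky,Eldan,Yarotsky,SafranShamir}, and exponential gaps are known between all adjacent depths \cite{Safran}. However, these lower bounds stop applying once the shallow network is wide enough. In fact, two hidden layers of unrestricted width compute everything that a deeper ReLU network computes \cite{Brunck}. It remains to ask whether great width can also replace depth in volume.

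The second sense is central to Bayesian learning and to the hypothesis that volume explains generalization \cite{Chiang}. Experiments and arguments from Kolmogorov complexity indicate that functions of large volume are simple \cite{Valle,Mingard}. A short description, however, gives no small network or circuit. Buzaglo et al.\ \cite{Buzaglo} proved the opposite implication for quantized networks: the function of a narrow network has large volume. Infinite-width limits \cite{Neal} and expected numbers of linear regions \cite{Hanin} describe typical parameters, whereas the parameters close to a given target form a rare set. Finally, compression theorems such as \cite{Arora,Barron,Daniely} replace a wide network by a small object. Their bounds grow polynomially in the inverse accuracy or margin, and depend on norms or noise stability of the network.

In this paper, we prove that large volume implies small size at the same depth. Our bound is polynomial in the logarithm of the inverse volume, in the depth and in the logarithm of the width. It involves no norm, margin or accuracy. To our knowledge, no such converse was known. It turns lower bounds on the number of units into upper bounds on volume for exponentially wider networks.

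The proof combines three known tools. The first is conditioning on a few random observations, which is called pinning or correlation rounding \cite{Montanari,Raghavendra}. The second is conditioning Gaussian weights on their products with given vectors \cite{Bayati}. The resulting description of a network resembles the inducing points of \cite{Ober}. The third is sampling by leverage scores \cite{Drineas}. The main new work is to show that one sample of units, chosen before the input is seen, works at every scale, and that its error grows only polynomially with the depth.

Our results are the following.
\begin{enumerate}
\item The predictions of any parameter distribution of small divergence from the Gaussian one are reproduced, in total variation, by narrow networks of the same depth (Theorem \ref{main}).
\item The volume of a Boolean function, optimized over architectures, determines its circuit size up to polynomials (Corollary \ref{circuit}).
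\item For the targets used in \cite{Esaki}, deepening reduces the logarithm of the inverse ratio to a polylogarithm of $1/\epsilon$, and even exponential widening does not (Theorem \ref{depth}).
\end{enumerate}

\section{Definitions and Theoretical Facts}
\subsection{Deep Neural Networks with Gaussian Parameters}
Let $\sigma(u)=\max\{0,u\}$ act on each coordinate. A ReLU network with $L$ layers and widths $n_0,\dots,n_L$, where $n_L=1$, is
\[
F_\theta=f^{(L)}\circ\sigma\circ f^{(L-1)}\circ\cdots\circ\sigma\circ f^{(1)},
\]
where $f^{(l)}:\R^{n_{l-1}}\to\R^{n_l}$ is affine. The vector $\theta$ lists all weights and biases. The layers $1,\dots,L-1$ are hidden. We put $n:=\max_l n_l$.

Let $P$ be the distribution under which all parameters are independent, the weights of $f^{(l)}$ are $N(0,\alpha_l^2)$, and its biases are $N(0,\beta_l^2)$. The numbers $\alpha_l>0$ and $\beta_l\geq0$ are arbitrary. We write the output of $f^{(l)}$ at an input $x$ as $h_l(x)=W_lz_l(x)$, where
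\begin{align*}
z_1(x)&:=(\alpha_1x,\ \beta_1),\\
z_{l+1}(x)&:=(\alpha_{l+1}\sigma(h_l(x)),\ \beta_{l+1}).
\end{align*}
Under $P$, the matrices $W_l$ have independent $N(0,1)$ entries.

\begin{ex}
We call $P$ \emph{standard} if $\alpha_l=\beta_l=1$ for all $l$. This is the sampling used to estimate the ratio in \cite{Esaki}. The choice $\alpha_l^2=2/n_{l-1}$ is the usual initialization of ReLU networks.
\end{ex}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $M^+$ for the pseudoinverse of $M$. Logarithms are natural. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute in this section. Besides the inequalities of Pinsker and Hoeffding, we use the following standard facts.
\begin{itemize}
\item[(F1)] For distributions $Q_1,Q_2$ and an event $E$, we have $Q_1(E)\log(1/Q_2(E))\leq\KL(Q_1\|Q_2)+\log2$.
\item[(F2)] An $s$-Lipschitz function of a standard normal vector has variance at most $s^2$. It deviates from its mean by more than $s\sqrt{2u}$, on a given side, with probability at most $e^{-u}$ \cite{BLM}.
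\item[(F3)] Let $X$ be a sum of independent Bernoulli variables with $\E X=m$. Then $\Pr[X\geq2m+u]\leq e^{-u}$ and $\Pr[X\leq m/2]\leq e^{-m/8}$.
\item[(F4)] Let $X_1,\dots,X_N$ be independent copies of $X=1[g\in E]\,g$, where $g\in\R^k$ is standard normal and $E$ is a fixed set. If $k\leq T$ and $N\geq T^3$, then $\|\frac1N\sum_jX_jX_j^\top-\E XX^\top\|=O(1/T)$ with probability at least $1-2e^{-T}$ \cite[Remark 5.40]{Vershynin}.
\end{itemize}

\subsection{The Ratio of the Desired Parameters}
Let $\mu$ be any probability distribution on $\R^{n_0}$. We use the criterion of \cite{Esaki}, with volume measured by $P$.
\begin{defi}
For a target $F^*:\R^{n_0}\to\R$, the \emph{ratio of the desired parameters} is
\[
R_\epsilon(F^*):=P\left\{\theta\ \middle|\ \int(F_\theta-F^*)^2d\mu\leq\epsilon\right\}.
\]
\end{defi}

If $Q$ is $P$ conditioned on this event, then $\KL(Q\|P)=\log(1/R_\epsilon(F^*))$. We therefore study all distributions $Q$ of small divergence from $P$.
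\begin{defi}
The \emph{predictive law} of a distribution $Q$ on networks is the law of $(x,F(x))$, where $x\sim\mu$ and $F\sim Q$ are independent.
\end{defi}

\subsection{The Relation Between Volume and Size}
\subsubsection{From Large Volume to Small Size}
The following is our main theorem.
\begin{theo}\label{main}
There is an absolute constant $C_0$ such that the following holds. Let $\KL(Q\|P)\leq K$ and $0<\delta<1$, and put
\[
T:=\left\lceil C_0(K+L+\log n)/\delta^2\right\rceil.
\]
Then there is a distribution $\tilde Q$ on ReLU networks with $L$ layers and at most $T^{27}$ units in each hidden layer, such that the predictive laws of $Q$ and $\tilde Q$ are within total variation distance $\delta$. The parameters of the $l$-th layer of these networks are bounded in absolute value by $nT\max\{\alpha_l,\beta_l\}$.
\end{theo}

The theorem does not say that each sample from $Q$ can be compressed, since such a sample contains a great deal of noise. It says that the predictions that the samples share have a small network. The next corollary makes this precise.
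\begin{coro}\label{ratio}
Let $T$ be as in Theorem \ref{main}.
\begin{enumerate}
\item If $R_\epsilon(F^*)\geq e^{-K}$, then some network $\tilde F$ with $L$ layers and hidden widths at most $T^{27}$ satisfies
\[
\mu\{x\mid |\tilde F(x)-F^*(x)|>\sqrt{\epsilon/\delta}\}\leq2\delta.
\]
\item Fix a distribution of labeled examples and a loss with values in $[0,1]$. If $\KL(Q\|P)\leq K$, then some network with $L$ layers and hidden widths at most $T^{27}$ has expected loss at most that of $Q$ plus $\delta$.
\end{enumerate}
\end{coro}
\begin{proof}[Proof of Corollary \ref{ratio}]
For 2), the loss averaged over the label is a $[0,1]$-valued function of $(x,F(x))$. Its means under the two predictive laws differ by at most $\delta$, and some sample from $\tilde Q$ is no worse than the mean. For 1), condition $P$ on the desired parameters and use the loss $1[|F(x)-F^*(x)|>\sqrt{\epsilon/\delta}]$. Its mean under $Q$ is at most $\delta$ by Markov's inequality.
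\end{proof}
\begin{ex}
Given $m$ training examples, let $dQ/dP$ be proportional to $\exp(-\text{total training loss})$. This density is at most $e^m$, so we may take $K=m$. Hence whatever this posterior learns from $m$ examples is represented by a network of the same depth and width $\mathrm{poly}(m,L,\log n,1/\delta)$.
\end{ex}

The proof of Theorem \ref{main} uses two lemmas. The first says that $Q$ behaves like $P$ once the network has been observed at a few inputs.
\begin{lem}\label{pin}
Let $\KL(Q\|P)\leq K$ and let $T\geq2$ be an integer. There is $t\in\{1,\dots,T-1\}$ with the following property. Draw $\theta\sim Q$ and $x_1,\dots,x_t,x\sim\mu$ independently. Let $H$ consist of the \emph{anchors} $x_1,\dots,x_t$ and all vectors $h_l(x_i)$. Draw $\theta'$ from the conditional law of the parameters given $H$, computed under $P$. Then the laws of $(x,F_\theta(x))$ and $(x,F_{\theta'}(x))$ are within total variation distance $\sqrt{K/(2T-2)}$.
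\end{lem}

The second lemma describes one wide Gaussian layer. The vectors $u_i$ will represent the anchors, and $y$ will represent the new input $x$.
\begin{lem}\label{layer}
Let $T$ be a sufficiently large integer, $T^3\leq N\leq e^T$, and $k,t\leq T$. Fix $u_1,\dots,u_t\in\R^k$ with last coordinate $0$, and fix $y=(c,s)\in\R^{k-1}\times[0,\infty)$. Let $G=[A\ \xi]$ be an $N\times k$ standard normal matrix with last column $\xi$ and rows $g_j$. Put $\mathcal S:=\spn\{\sigma(Gu_i)\mid i\leq t\}$.

There are numbers $\pi_j\geq1/N$ with $\sum_j\pi_j=O(T^6)$, depending only on $A$, $T$ and the $u_i$, such that the following hold with probability $1-O(e^{-T})$.
\begin{itemize}
\item[(a)] $\|g_j\|\leq4\sqrt T$ for all $j$.
\item[(b)] $\|\sigma(Gy)\|\geq(1-O(1/T))\sqrt{N/2}\,\|y\|$, and for all $\Delta$ with $\|\Delta\|\leq T^{-2}\|y\|$,
\[
\|\sigma(G(y+\Delta))-\sigma(Gy)\|\leq(1+O(\tfrac1T))\sqrt{\tfrac N2}\,\|\Delta\|.
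\]
\item[(c)] If $s>0$, then
\[
\dist(\sigma(Gy),\mathcal S)\geq\frac{(1-O(1/T))\sqrt{N/2}}{1/s+1/(4\|y\|)}.
\]
\item[(d)] $v_j^2\leq T^5\pi_j\|v\|^2$ for all $j$ and all $v\in\mathcal S+\R\,\sigma(Gy)$.
\end{itemize}
\end{lem}

It is essential that $\pi$ does not depend on $y$. This lets us select the units before seeing the input.

\begin{proof}[Proof of Theorem \ref{main}]
We take $C_0$ large, so that $T$ is large, $L\leq T$ and $n\leq e^T$. The proof has five steps.
\begin{description}
\item[Step 1.]\ Describe $F_{\theta'}(x)$ by a recursion of low dimension.
\item[Step 2.]\ Construct a narrow random network.
\item[Step 3.]\ Couple the two networks at a random input.
\item[Step 4.]\ Bound the error through the layers.
\item[Step 5.]\ Bound the widths and the parameters.
\end{description}

\textbf{\underline{Step 1}.} Take $t$, $H$ and $\theta'$ from Lemma \ref{pin}. Replacing $\theta$ by $\theta'$ changes the predictive law by at most $\delta/4$.

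Let the columns of $U_l$ be the Gram--Schmidt basis of $\spn\{z_l(x_i)\mid i\leq t\}$, and put $A_l:=W_lU_l$. Knowing $H$ is equivalent to knowing the anchors and $A_1,\dots,A_L$. The matrix $U_l$ is determined by the anchors and $A_1,\dots,A_{l-1}$. Under $P$, given the anchors and the earlier layers, $A_l$ is standard normal and independent of $W_l(I-U_lU_l^\top)$. By induction on $l$, given $H$, the matrices $W_l(I-U_lU_l^\top)$ are independent, and each is standard normal on the orthogonal complement of the columns of $U_l$. This also describes $\theta'$ given $H$.

Write $z_l:=z_l(x)$ and $h_l:=h_l(x)$ for the network $F_{\theta'}$. Define the \emph{state} $y_l:=(c_l,s_l)$ by
\[
c_l:=U_l^\top z_l,\qquad s_l:=\|z_l-U_lc_l\|.
\]
It has dimension at most $T$, and $\|y_l\|=\|z_l\|$. Given $H$ and $x$, we may generate $h_1,\dots,h_L$ by
\begin{align}
h_l=A_lc_l+s_l\xi_l=G_ly_l,\qquad G_l:=[A_l\ \xi_l],\label{true}
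\end{align}
with independent standard normal vectors $\xi_l$. The anchors satisfy $h_l(x_i)=G_lu_{l,i}$, where $u_{l,i}:=(U_l^\top z_l(x_i),0)$.

\textbf{\underline{Step 2}.} Call a layer $l\geq1$ \emph{wide} if $n_l>T^3$, and \emph{narrow} otherwise. The output layer is narrow. For a wide layer, take $\pi$ from Lemma \ref{layer}, applied to $A_l$ and the $u_{l,i}$. It depends only on $H$. Keep each unit $j$ independently with probability
\[
p_j:=\min\{1,T^{20}\pi_j\}.
\]
Let $\Pi_l$ be the diagonal matrix of order $n_l+1$ whose $j$-th entry is $p_j^{-1/2}$ for a kept unit and $0$ for any other unit. Its last entry, which acts on the bias coordinate, is $1$. For a narrow layer and for $l=0$, keep everything and put $\Pi_l:=I$.

Put $\tilde z_1:=z_1$. For $l=1,\dots,L$, with $\Pi=\Pi_{l-1}$ and $U=U_l$, define
\begin{align}
\tilde c_l&:=(\Pi U)^+\Pi\tilde z_l,\qquad \tilde r_l:=\Pi(\tilde z_l-U\tilde c_l),\nonumber\\
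\tilde h_l&:=A_l\tilde c_l+\tilde W_l\tilde r_l,\label{small}
\end{align}
and, for $l<L$, put $\tilde z_{l+1}:=(\alpha_{l+1}\sigma(\tilde h_l),\beta_{l+1})$. Here the $\tilde W_l$ are new independent standard normal matrices.

The vector $\tilde h_l$ is an affine function of the outputs of the kept units of layer $l-1$. Hence $\tilde F(x):=\tilde h_L$ is a ReLU network with $L$ layers that uses only the kept units. Its parameters are independent of $x$. We define its state by $\tilde y_l:=(\tilde c_l,\tilde s_l)$ with $\tilde s_l:=\|\tilde r_l\|$, and put $\Delta_l:=\tilde y_l-y_l$.

\textbf{\underline{Step 3}.} Given $H$, $x$ and the earlier layers, $\tilde h_l$ has the law $N(A_l\tilde c_l,\tilde s_l^2I)$. We couple it with (\ref{true}) one layer at a time.
\begin{itemize}
\item At a wide layer, we use the same noise, so that $\tilde h_l=G_l\tilde y_l$. We draw $\Pi_l$ afterwards.
\item At a narrow layer, we use a maximal coupling of $h_l$ and $\tilde h_l$.
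\end{itemize}

Call a wide layer \emph{good} if (a)--(d) of Lemma \ref{layer} hold for $G_l$, $y_l$ and the $u_{l,i}$. Call a narrow layer good if (a) holds.

Suppose first that $H$ has the law induced by $P$. Given the inputs and $G_1,\dots,G_{l-1}$, the vectors $y_l$ and $u_{l,i}$ are fixed and $G_l$ is standard normal. By Lemma \ref{layer} and (F2), all layers are good except with probability $O(Te^{-T})\leq e^{-T/2}$. The actual law of $(H,x,\xi_1,\dots,\xi_L)$ has divergence at most $K$ from this law, by data processing. By (F1), all layers are actually good except with probability $2(K+\log2)/T\leq\delta/8$.

\textbf{\underline{Step 4}.} Put $\eta:=T^{-6}$ and $\gamma:=C_1/T$, where $C_1$ is a large absolute constant that does not depend on $C_0$. Define $\kappa_1:=\nu_1:=0$ and
\begin{align*}
\nu_{l+1}&:=(1+\gamma)\nu_l+2\eta,\\
\kappa_{l+1}&:=(1+\gamma)(\kappa_l+\nu_l)+2\eta.
\end{align*}
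Since $L\leq T$, we have $\nu_l=O(T^{-5})$ and $\kappa_l=O(T^{-4})$. We will maintain
\begin{align}
\|\Delta_l\|\leq\kappa_ls_l,\qquad\|\Delta_l\|\leq\nu_l\|y_l\|.\label{inv}
\end{align}
This holds for $l=1$, because $\Delta_1=0$. Assume that it holds at layer $l$.

\emph{A narrow layer.} Goodness implies $\|A_l\|\leq4T^2$. We use only this consequence, which is determined by $H$. If $s_l=0$, then $\Delta_l=0$ and $\tilde h_l=h_l$. Otherwise put $\omega:=\tilde s_l/s_l$, so that $|\omega-1|\leq\kappa_l$. The divergence of the conditional law of $\tilde h_l$ from that of $h_l$ is
\[
\frac{\|A_l(\tilde c_l-c_l)\|^2}{2s_l^2}+\frac{n_l}2(\omega^2-1-2\log\omega)=O(T^4\kappa_l^2).
\]
By Pinsker's inequality, $\tilde h_l=h_l$ except with probability $O(T^{-2})$. If $l<L$, this equality gives $\Delta_{l+1}=0$.

\emph{A wide layer.} Condition on everything drawn before $\Pi_l$, and assume that the layer is good. Abbreviate
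\[
\Pi=\Pi_l,\quad U=U_{l+1},\quad z=z_{l+1},\quad\lambda=\alpha_{l+1}\sqrt{n_l/2}.
\]
Let the columns of $V$ be an orthonormal basis of the span of $z$ and the columns of $U$. Let $\ell_j$ be the squared norm of the $j$-th row of $V$. It is the maximum of $v_j^2/\|v\|^2$ over nonzero $v$ in this span. Deleting the bias coordinate of $v$ does not increase its norm and gives a vector covered by (d). Hence $\ell_j\leq T^5\pi_j$ for $j\leq n_l$. Also $\sum_j\ell_j\leq T$. Therefore, in the Frobenius norm,
\[
\E\|V^\top\Pi^2V-I\|_F^2=\sum_{j\leq n_l}(p_j^{-1}-1)\ell_j^2\leq T^{-14}.
\]
Except with probability $T^{-2}$, we obtain
\begin{align}
\|V^\top\Pi^2V-I\|\leq\eta.\label{emb}
\end{align}

Next, put $d:=\tilde z_{l+1}-z$. Its last coordinate is $0$. By (a), $d_j^2\leq32T\lambda^2\|\Delta_l\|^2/n_l$. The variable $\|\Pi d\|^2$ has mean $\|d\|^2$. Since $\pi_j\geq1/n_l$, its variance is
\[
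\sum_{j\leq n_l}(p_j^{-1}-1)d_j^4=O(T^{-18})\lambda^4\|\Delta_l\|^4.
\]
By Chebyshev's inequality and (b), except with probability $T^{-2}$,
\begin{align}
\|\Pi d\|\leq(1+O(1/T))\lambda\|\Delta_l\|.\label{diff}
\end{align}

Assume (\ref{emb}) and (\ref{diff}). Let $M$ be the orthogonal projection onto the column space of $\Pi U$, and define
\[
\Psi(w):=\left((\Pi U)^+\Pi w,\ \|(I-M)\Pi w\|\right).
\]
Then $\tilde y_{l+1}=\Psi(z+d)$. By (\ref{emb}), $\|(\Pi U)^+\|^2\leq1/(1-\eta)$. Splitting $\Pi d$ by the projection $M$ gives
\[
\|\Psi(z+d)-\Psi(z)\|^2\leq\|\Pi d\|^2/(1-\eta).
\]
Now write $z=Uc_{l+1}+r$ and $s=s_{l+1}=\|r\|$. By (\ref{emb}),
\[
\|U^\top\Pi^2r\|\leq\eta s,\qquad\left|\|\Pi r\|^2-s^2\right|\leq\eta s^2.
\]
The first component of $\Psi(z)$ is $c_{l+1}+(U^\top\Pi^2U)^{-1}U^\top\Pi^2r$. The square of the second is $\|\Pi r\|^2-\|M\Pi r\|^2$, where $\|M\Pi r\|^2\leq\eta^2s^2/(1-\eta)$. Thus each component is within $\eta s/(1-\eta)$ of the corresponding component of $y_{l+1}$. Altogether,
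\begin{align}
\|\Delta_{l+1}\|\leq(1+O(1/T))\lambda\|\Delta_l\|+2\eta s_{l+1}.\label{rec}
\end{align}

Recall that $s_{l+1}\leq\|y_{l+1}\|$. If $\Delta_l=0$, then (\ref{rec}) already gives (\ref{inv}) for $l+1$. Otherwise $s_l>0$. The bias coordinate can only increase norms and distances, so (b) and (c) give
\begin{align*}
\frac{\lambda}{\|y_{l+1}\|}&\leq(1+O(1/T))\frac1{\|y_l\|},\\
\frac{\lambda}{s_{l+1}}&\leq(1+O(1/T))\left(\frac1{s_l}+\frac1{4\|y_l\|}\right).
\end{align*}
Divide (\ref{rec}) by $\|y_{l+1}\|$ and by $s_{l+1}$, and apply these bounds together with (\ref{inv}). This proves (\ref{inv}) for $l+1$.

The last layer is narrow. We conclude that $\tilde F(x)=F_{\theta'}(x)$, except on an event of probability at most $\delta/8+O(L/T^2)\leq\delta/4$.

\textbf{\underline{Step 5}.} A wide layer keeps $O(T^{26})$ units in expectation. By (F3), it keeps at most $T^{27}$ except with probability $e^{-T}$.

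Outside the exceptional event of Step 4, the rows of each $A_l$ have norm at most $4\sqrt T$, and $\|(\Pi_{l-1}U_l)^+\|\leq2$. We always have $\|\Pi_l\|\leq\sqrt n$. By (F2), all rows of all $\tilde W_l$ have norm at most $\sqrt{n+1}+3\sqrt T$, except with probability $e^{-T}$. In this case each row of the linear map $\tilde z_l\mapsto\tilde h_l$ in (\ref{small}) has norm at most
\[
\sqrt n\,(11\sqrt T+\sqrt{n+1})\leq nT.
\]

Hence $\tilde F$ violates the bounds of the theorem with probability at most $\delta/4+O(Te^{-T})\leq\delta/2$. When it does, we replace it by the zero network. Let $\tilde Q$ be the resulting distribution. The total variation distance is at most $\delta/4+\delta/4+\delta/2$.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{pin}]
Draw $x_1,\dots,x_T\sim\mu$ independently, and let $Y_i$ consist of $x_i$ and all $h_l(x_i)$. Let $D_i$ be the divergence of the law of $(Y_1,\dots,Y_i)$ under $Q$ from its law under $P$. By data processing, $0\leq D_1\leq\cdots\leq D_T\leq K$. Hence $D_{t+1}-D_t\leq K/(T-1)$ for some $t$.

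By the chain rule, this difference is the divergence between two laws of $(Y_1,\dots,Y_{t+1})$. The first is the law under $Q$. The second draws $(Y_1,\dots,Y_t)$ under $Q$, and then $Y_{t+1}$ from its conditional law under $P$. With $x=x_{t+1}$, these have the laws of $(x,F_\theta(x))$ and $(x,F_{\theta'}(x))$ as marginals. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{layer}]
We first define $\pi$. Let
\[
\mathcal U:=\{0\}\cup\{\pm u_i/\|u_i\|\mid u_i\neq0\}.
\]
For $u\in\mathcal U$, let $D_u$ be the diagonal matrix with entries $1[g_j\cdot u>0]$. Sort the rows by increasing $|g_j\cdot u|$, breaking ties by index, and let $r_u(j)$ be the position of row $j$. Let $\mathcal L\subset\R^N$ be spanned by the columns of all $D_uA$ and by the $j$-th coordinate vectors for all $j$ with $\min_ur_u(j)\leq T^5$. Then $\mathcal S\subset\mathcal L$ and $\dim\mathcal L=O(T^6)$.

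Let $\ell_j$ be the $j$-th diagonal entry of the orthogonal projection onto $\mathcal L$, and put
\[
\pi_j:=\ell_j+\sum_{u\in\mathcal U}\frac1{r_u(j)}.
\]
These numbers do not depend on $\xi$ or $y$. They satisfy $\pi_j\geq1/N$ and
\[
\sum_j\pi_j\leq\dim\mathcal L+(2T+1)(1+\log N)=O(T^6).
\]
Moreover,
\begin{align}
w_j^2\leq\pi_j\|w\|^2\qquad(w\in\mathcal L).\label{lev}
\end{align}

Property (a) follows from (F2) and a union bound. If $y=0$, then (b) and (c) are trivial and (d) follows from (\ref{lev}). By homogeneity we now assume $\|y\|=1$. We proceed in four steps.

\textbf{\underline{Step 1}.} We prove (b). Apply (F4) with $E=\{g\mid g\cdot y>0\}$, for which $\E XX^\top=I/2$. Evaluating the quadratic form at $y$ gives the first claim.

If $\|\Delta\|\leq T^{-2}$, then $|g_j\cdot\Delta|\leq1/T$ by (a). Hence
\[
\|\sigma(G(y+\Delta))-\sigma(Gy)\|^2\leq\sum_{j:\,g_j\cdot y>-1/T}(g_j\cdot\Delta)^2.
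\]
Apply (F4) with $E=\{g\mid g\cdot y>-1/T\}$, for which $\|\E XX^\top\|\leq1/2+1/T$. This gives the second claim.

\textbf{\underline{Step 2}.} We prove (c). Let $V_j\leq s^2$ be the variance of $\sigma(g_j\cdot y)$ given $A$. For standard normal variables $Z,Z'$ with correlation $r$, put $\chi(r):=\E\sigma(Z)\sigma(Z')$. This is the arc-cosine kernel \cite{Cho}, and $\chi'(r)=(\pi-\arccos r)/(2\pi)$. Two independent draws of $\xi$ give values of $g_j\cdot y$ with correlation $1-s^2$. Since $\arccos(1-w)\leq\frac\pi2\sqrt w$ on $[0,1]$,
\begin{align*}
\E V_j&=\chi(1)-\chi(1-s^2)\geq\frac12\int_0^{s^2}\left(1-\frac{\sqrt w}2\right)dw\\
&=\frac{s^2}2\left(1-\frac s3\right)\geq\frac{s^2}{2(1+s/4)^2}.
\end{align*}
In particular $\E V_j\geq s^2/3$. Hoeffding's inequality and $N\geq T^3$ give $\sum_jV_j\geq(1-O(1/T))N\E V_1$, except with probability $e^{-T}$.

Condition on $A$, which fixes $\mathcal S$. The variable $X:=\dist(\sigma(Gy),\mathcal S)$ is an $s$-Lipschitz function of $\xi$. The coordinates of $\sigma(Gy)$ are independent and $\dim\mathcal S\leq T$, so $\E[X^2\mid A]\geq\sum_jV_j-Ts^2$. By (F2), except with probability $e^{-T}$,
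\[
X\geq\Big(\sum_jV_j-(T+1)s^2\Big)^{1/2}-s\sqrt{2T}.
\]
The right side is at least $(1-O(1/T))\sqrt{N\E V_1}$, which proves (c).

\textbf{\underline{Step 3}.} Property (c) is weak when $s$ is tiny, so we prove a second lower bound. Put $\rho:=\dist(y,\mathcal U)\leq1$. We claim that if $N\rho\geq T^4$, then except with probability $e^{-T}$,
\begin{align}
\dist(\sigma(Gy),\mathcal S)^2=\Omega(N\rho^3/T^3).\label{kink}
\end{align}

Put $\tau:=\rho/(5T)$, and for $a\in\R^t$ let
\[
\phi_a(g):=\sigma(g\cdot y)-\sum_ia_i\sigma(g\cdot u_i).
\]
Write a standard normal vector as $g=g'+\zeta y$ with $g'\perp y$. For a nonzero $u\in\mathcal U$, the variable $g'\cdot u$ is normal with standard deviation $\|y-u\|\|y+u\|/2\geq\rho/\sqrt2$. A union bound over at most $T$ pairs $\pm u$ shows that, with probability at least $1/2$, all these variables exceed $2\tau$ in absolute value.

For such $g'$, the function $\zeta\mapsto\phi_a(g'+\zeta y)$ equals $\sigma(\zeta)$ minus an affine function on $[-2\tau,2\tau]$. For $\zeta\in[0,\tau/2]$, its second difference at $\zeta-\tau,\zeta,\zeta+\tau$ is $\tau-\zeta\geq\tau/2$. So its absolute value is at least $\tau/8$ at one of these three points. This holds on a subset of $[-\tau,3\tau/2]$ of length at least $\tau/2$, where the normal density exceeds $1/3$. Therefore, for every fixed $a$,
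\begin{align}
\Pr[\,|\phi_a(g)|>\tau/9\,]\geq\tau/12.\label{ball}
\end{align}

Say that $a$ \emph{misses} row $j$ if $|\phi_a(g_j)|>\tau/9$. Given $a$, the vectors $a'$ that miss no row other than those missed by $a$ form a nonempty polyhedron in $\R^t$. A minimal face of this polyhedron is an affine subspace defined by at most $t$ equations $\phi_{a'}(g_j)=\pm\tau/9$. Its point $a^*$ of least norm misses no more rows than $a$.

There are at most $(2N+1)^t\leq e^{2T^2}$ choices of the equations. For each choice, $a^*$ is independent of the other rows, of which there are at least $N/2$. By (\ref{ball}) and (F3), every $a$ misses at least $N\tau/48$ rows, except with probability $e^{2T^2-N\tau/192}\leq e^{-T}$. This proves (\ref{kink}).

\textbf{\underline{Step 4}.} We prove (d). Let $u\in\mathcal U$ be closest to $y$, and write
\[
\sigma(Gy)=D_uAc+sD_u\xi+q.
\]
If $q_j\neq0$, then $0$ lies between $g_j\cdot y$ and $g_j\cdot u$, and $|q_j|=|g_j\cdot y|$. By (a), it follows that $|q_j|\leq4\sqrt T\rho$, and that $q$ is supported on
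\[
J:=\{j\mid |g_j\cdot u|\leq4\sqrt T\rho\}.
\]
The set $J$ is an initial segment of the order $r_u$, so $\pi_j\geq1/|J|$ on $J$. Each row belongs to $J$ with probability at most $4\sqrt T\rho$. This is also true for $u=0$, because then $\rho=1$. By (F3), $|J|\leq8\sqrt TN\rho+T$ except with probability $e^{-T}$.

Vectors of $\mathcal S$ satisfy (d) by (\ref{lev}). It thus suffices to consider $v\in\sigma(Gy)+\mathcal S$. Property (c) gives $\|v\|^2\geq Ns^2/4$, so by (a),
\[
(s\xi_j)^2=O(T)\|v\|^2/N.
\]
There are two cases.
\begin{itemize}
\item If $N\rho<T^4$, then $|J|\leq T^5$, so $q\in\mathcal L$. We put $\psi:=sD_u\xi$.
\item If $N\rho\geq T^4$, then $|J|\leq9\sqrt TN\rho$, and (\ref{kink}) gives
\[
q_j^2\leq16T\rho^2=O(T^4)\frac{\|v\|^2}{N\rho}=O(T^{4.5})\frac{\|v\|^2}{|J|}
\]
for $j\in J$. We put $\psi:=sD_u\xi+q$.
\end{itemize}
In both cases $v-\psi\in\mathcal L$, and
\[
\psi_j^2=O(T^{4.5})\pi_j\|v\|^2,\qquad\|\psi\|^2=O(T^{4.5})\|v\|^2.
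\]
By (\ref{lev}), $v_j^2\leq2\psi_j^2+2\pi_j\|v-\psi\|^2\leq T^5\pi_j\|v\|^2$.
\end{proof}

\subsubsection{From Small Size to Large Volume}
The opposite direction is an elementary perturbation bound. Estimates of this kind are well known; see \cite{Buzaglo} for a version with wide quantized networks.
\begin{lem}\label{converse}
Let $F_{\theta_0}$ have $L$ layers, all widths at most $S$, and all parameters in $[-B,B]$, where $B\geq1$. Let $P$ be standard on this architecture and let $0<\eta<1$. Then the probability $p$ that $|F_\theta-F_{\theta_0}|\leq\eta$ on all of $[-1,1]^{n_0}$ satisfies
\[
\log(1/p)=O\left(LS^2\left(B^2+L\log(2SB)+\log(1/\eta)\right)\right).
\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{converse}]
Put $D:=(S+1)(B+1)$, and suppose $\|\theta-\theta_0\|_\infty\leq r\leq1$. By induction on $l$, the values at the $l$-th layer of both networks are bounded by $D^l$ and differ by at most $lrD^l$. Hence
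\begin{align}
|F_\theta-F_{\theta_0}|\leq LrD^L.\label{perturb}
\end{align}
Take $r=\eta/(LD^L)$. There are at most $LS(S+1)$ parameters. Each lies within $r$ of its prescribed value with probability at least $\frac r2e^{-(B+1)^2/2}$, independently of the others.
\end{proof}

\subsubsection{Volume and Circuit Size}
For $f:\{0,1\}^{n_0}\to\{-1,1\}$, let $\size(f)$ be the least number of binary AND gates and NOT gates that compute $f$. For an architecture with standard $P$, let $P(f)$ be the probability that $f(x)F_\theta(x)>0$ for all $x$. Define
\[
\mathcal K(f):=\inf\left\{\log\frac1{P(f)}+L+\log n\right\},
\]
where the infimum is over all architectures. Width is charged only logarithmically. The following corollary is a rigorous form of the simplicity bias of \cite{Valle,Mingard}, with circuit size as the measure of complexity.
\begin{coro}\label{circuit}
There is an absolute constant $C$ such that every $f$ satisfies
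\begin{align*}
\size(f)&\leq(\mathcal K(f)+n_0+1)^C,\\
\mathcal K(f)&\leq(\size(f)+n_0+1)^C.
\end{align*}
\end{coro}
\begin{proof}[Proof of Corollary \ref{circuit}]
For the second inequality, simulate one gate per layer by $\sigma(u+v-1)$ or $\sigma(1-u)$, and carry the earlier values by $\sigma(u)$. Subtract $1/2$ at the output. Then apply Lemma \ref{converse} with $B=1$ and $\eta=1/4$.

For the first inequality, fix an architecture with $P(f)>0$, and put $\tau:=2^{-n_0-1}P(f)$. The output bias is standard normal, so $P\{|F_\theta(x)|\leq\tau\}\leq\tau$ for each $x$. Hence the event that $f(x)F_\theta(x)>\tau$ for all $x$ has probability at least $P(f)/2$. Condition on this event and apply Theorem \ref{main} with $\delta=1/8$. For every $\mu$ on the cube, we obtain a network $\tilde F$ with $\mu\{f\tilde F>\tau\}\geq7/8$. Its hidden widths are at most $T^{27}$ and its parameters are bounded by $nT$.

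There are finitely many possible sets $\{f\tilde F>\tau\}$. The minimax theorem therefore gives one distribution on such networks under which each $x$ has margin greater than $\tau$ with probability at least $7/8$. By Hoeffding's inequality and a union bound, there are $O(n_0)$ such networks whose majority has this margin at every $x$.

By (\ref{perturb}), we can round their parameters to $\mathrm{poly}(T,n_0)$ bits while changing each output by less than $\tau$. A circuit of size $\mathrm{poly}(T,n_0)$ evaluates the rounded networks exactly and takes the majority of their signs. Finally, $T=O(\log(1/P(f))+L+\log n)$.
\end{proof}

\section{The Advantage of Deepening for Concrete Targets}
We now treat by proof the comparison that \cite{Esaki} made by simulation. Let $\mu$ be uniform on $[0,1]$. Let $F^*$ be $\sin(4\pi x)$, or $x^2$, or the Weierstrass function
\[
\sum_{k\geq0}a^k\cos(b^k\pi x),
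\]
where $b\geq2$ is an integer and $1/b\leq a<1$. The constants in this section may depend on $F^*$.
\begin{theo}\label{depth}
There are $c,C>0$ such that the following hold for all sufficiently small $\epsilon$.
\begin{enumerate}
\item Every architecture with $L$ layers, with any widths and variances, satisfies
\[
\log\frac1{R_\epsilon(F^*)}+L+\log n\geq c\,\epsilon^{-1/(108L)}.
\]
\item For standard $P$, some architecture with width at most $C$ and at most $C\log^2(1/\epsilon)$ layers satisfies
\[
\log\frac1{R_\epsilon(F^*)}\leq C\log^4\frac1\epsilon.
\]
\item For standard $P$, $F^*(x)=x^2$ and each $L\geq2$, some architecture with $L$ layers satisfies
\[
\log\frac1{R_\epsilon(F^*)}+\log n\leq CL^2\epsilon^{-1/(L-1)}\log\frac1\epsilon.
\]
\end{enumerate}
\end{theo}

One hidden layer with $\mathrm{poly}(1/\epsilon)$ units already has some parameters of error $\epsilon$. Part 1) shows that such parameters remain extremely rare with exponentially more units. Part 3) shows that the order $1/L$ of the exponent is correct. The approximation arguments below follow \cite{Yarotsky,SafranShamir,Elbrachter}. The passage to the volume of wide networks comes from Theorem \ref{main}.

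\begin{proof}[Proof of Theorem \ref{depth}]
\textbf{\underline{Step 1}.} Put
\[
D_h(x):=F^*(x+h)-2F^*(x)+F^*(x-h).
\]
Take $b=2$ for the first two targets. We claim that for $h=b^{-m}$ and all large $m$, we have $|D_h|\geq h^2$ on a subset of $[0,1]$ whose measure is at least a constant $c_1>0$.

For $x^2$ we have $D_h=2h^2$. For the sine function we have $D_h(x)=-4\sin^2(2\pi h)\sin(4\pi x)$. For the Weierstrass function,
\[
D_h(x)=-4\sum_ka^k\sin^2(b^{k-m}\pi/2)\cos(b^k\pi x).
\]
Since $a<1$ and $ab^2\geq2$, this is uniformly $O(a^m)$. The cosines are orthogonal on $[0,1]$, so the term $k=m$ gives $\int_0^1D_h^2\geq8a^{2m}$. Hence $|D_h|\geq a^m\geq h^2$ on a set of constant measure.

\textbf{\underline{Step 2}.} We prove 1). We may assume $R_\epsilon(F^*)>0$. Apply Corollary \ref{ratio} with $\delta=c_1/12$ and $K=\log(1/R_\epsilon(F^*))$. Each unit splits each existing linear region at most once. So the resulting network $\tilde F$ has $M\leq(T^{27}+1)^{L-1}$ linear regions.

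Put $\eta:=\sqrt{\epsilon/\delta}$, and choose $h=b^{-m}$ with $4\eta<h^2\leq4b^2\eta$. Discard the points within distance $h$ of an endpoint of a linear region. Discard also each $x$ for which $|\tilde F-F^*|>\eta$ at one of $x-h,x,x+h$. Every remaining point satisfies $|D_h|\leq4\eta<h^2$. By Step 1,
\[
c_1\leq2h(M+1)+6\delta.
\]
Thus $(2T^{27})^L\geq M+1=\Omega(\epsilon^{-1/4})$, which gives 1).

\textbf{\underline{Step 3}.} We prove 3). For an integer $w\geq2$, let $\varphi$ be the piecewise linear function with knots $i/w$ and values $\varphi(i/w)=i\bmod2$. Let $I$ interpolate $p(x):=x(1-x)$ at the same knots. Then $p=I+w^{-2}p\circ\varphi$ on $[0,1]$. Iterating this identity gives
\begin{align}
\Big|x^2-x+\sum_{i=0}^{m-1}w^{-2i}I(\varphi^{\circ i}(x))\Big|\leq\frac{w^{-2m}}4.\label{square}
\end{align}
Both $I(u)$ and $\varphi(u)$ are linear combinations of the $w$ units $\sigma(u-i/w)$ with $0\leq i<w$. One more unit carries the current approximation of $x^2$, which is nonnegative. So the approximation in (\ref{square}) has $m$ hidden layers, width $w+1$, and parameters bounded by $2w$.

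Take $m=L-1$ and $w=\lceil\epsilon^{-1/(4m)}\rceil$. Lemma \ref{converse} with $\eta=\sqrt\epsilon/2$ gives 3).

\textbf{\underline{Step 4}.} We prove 2). With $w=2$, (\ref{square}) applied to $|u|$ squares $u\in[-1,1]$ with error at most $4^{-m}$. Products are differences of squares. Signed values can be carried as $\sigma(u)-\sigma(-u)$ and clipped to $[-1,1]$ with two units. Hence a fixed Chebyshev polynomial is computed on $[-1,1]$ with error $O(4^{-m})$ and values in $[-1,1]$, using $O(m)$ layers, constant width and bounded parameters.

For bounded $u$, the value $1-(u/2^k)^2/2$ is within $O(16^{-k})$ of $\cos(u/2^k)$. Apply the $4$-Lipschitz map $v\mapsto2v^2-1$ to it $k$ times. If each square is computed with $m=2k$, we obtain $\cos u$ with error $O(4^{-k})$ in $O(k^2)$ layers. This handles $\sin(4\pi x)=\cos(4\pi x-\pi/2)$.

For the Weierstrass function, the first $J=O(\log(1/\epsilon))$ terms suffice. Starting from $\cos(\pi x)$, we apply the Chebyshev polynomial of degree $b$ repeatedly and accumulate the terms. This polynomial is $b^2$-Lipschitz on $[-1,1]$, so the errors grow by a factor $O(b^{2J})$. It is again enough to take $k,m=O(\log(1/\epsilon))$.

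For each target we now have uniform error at most $\sqrt\epsilon/2$, with $O(\log^2(1/\epsilon))$ layers, constant width and bounded parameters. Lemma \ref{converse} with $\eta=\sqrt\epsilon/2$ gives 2).
\end{proof}

\section{Conclusion}
We proved that a target which occupies a large Gaussian volume of the parameters of a ReLU network is approximated, on most inputs, by a narrow network of the same depth. The original width enters the bound only through its logarithm. Therefore exponential widening, which can make a target representable, cannot make it likely unless it already has a small network of that depth. Deepening can, as the sine and Weierstrass functions show.

Several questions remain. The exponent $27$ is not optimized, and the bound is not meant for practical widths. We do not know whether the term $\log n$ can be removed. Our proof also uses both the Gaussian law and the homogeneity of the ReLU function, so uniform parameters and other activation functions need further work.

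\begin{thebibliography}{99}
\bibitem{Esaki} Y. Esaki, Y. Nakahara, and T. Matsushima, ``Theoretical analysis of the advantage of deepening neural networks,'' arXiv:2009.11479, 2020.
\bibitem{Telgarsky} M. Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Proc. COLT}, 2016.
\bibitem{Eldan} R. Eldan and O. Shamir, ``The power of depth for feedforward neural networks,'' in \emph{Proc. COLT}, 2016.
\bibitem{Yarotsky} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol. 94, pp. 103--114, 2017.
\bibitem{SafranShamir} I. Safran and O. Shamir, ``Depth-width tradeoffs in approximating natural functions with neural networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{Safran} I. Safran, ``Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks,'' arXiv:2608.23877, 2026.
\bibitem{Brunck} F. Brunck, C. Hertrich, K. Rue\ss, J. Stade, and A. Yehudayoff, ``Two ReLU layers is all you need,'' arXiv:2610.28587, 2026.
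\bibitem{Chiang} P. Chiang et al., ``Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent,'' in \emph{Proc. ICLR}, 2023.
\bibitem{Valle} G. Valle-P\'erez, C. Q. Camargo, and A. A. Louis, ``Deep learning generalizes because the parameter-function map is biased towards simple functions,'' in \emph{Proc. ICLR}, 2019.
\bibitem{Mingard} C. Mingard, H. Rees, G. Valle-P\'erez, and A. A. Louis, ``Deep neural networks have an inbuilt Occam's razor,'' \emph{Nature Communications}, vol. 16, 2025.
\bibitem{Buzaglo} G. Buzaglo et al., ``How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers,'' in \emph{Proc. ICML}, 2024.
\bibitem{Neal} R. M. Neal, \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem{Hanin} B. Hanin and D. Rolnick, ``Complexity of linear regions in deep networks,'' in \emph{Proc. ICML}, 2019.
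\bibitem{Arora} S. Arora, R. Ge, B. Neyshabur, and Y. Zhang, ``Stronger generalization bounds for deep nets via a compression approach,'' in \emph{Proc. ICML}, 2018.
\bibitem{Barron} A. R. Barron and J. M. Klusowski, ``Approximation and estimation for high-dimensional deep learning networks,'' arXiv:1809.03090, 2018.
\bibitem{Daniely} A. Daniely and E. Granot, ``Generalization bounds for neural networks via approximate description length,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Transactions on Telecommunications}, vol. 19, 2008.
\bibitem{Raghavendra} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{Bayati} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
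\bibitem{Ober} S. W. Ober and L. Aitchison, ``Global inducing point variational posteriors for Bayesian neural networks and deep Gaussian processes,'' in \emph{Proc. ICML}, 2021.
\bibitem{Drineas} P. Drineas, M. W. Mahoney, and S. Muthukrishnan, ``Sampling algorithms for $\ell_2$ regression and applications,'' in \emph{Proc. SODA}, 2006.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Vershynin} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem{Cho} Y. Cho and L. K. Saul, ``Kernel methods for deep learning,'' in \emph{Proc. NIPS}, 2009.
\bibitem{Elbrachter} D. Elbr\"achter, D. Perekrestenko, P. Grohs, and H. B\"olcskei, ``Deep neural network approximation theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
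\end{thebibliography}
\end{document}
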